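# Must a consistent modularity be multimodal? An obstruction and the determinant modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel and Chen introduced a general class of network modularities and showed that one member, the likelihood modularity, is consistent for every identifiable block model. We ask whether a member of the class can have this property and also be free of false local maxima. For smooth modularities this is possible with two communities and impossible with three or more. The obstruction disappears once a null set of models is given up. The Newman–Girvan modularity is the trace of a matrix, and the determinant of the same matrix is consistent, with no false local maxima in the limit, for every nonsingular block model. As a consequence, label switching from a random start recovers any fixed number of communities in polynomial time, down to the information-theoretic threshold for exact recovery.

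modularity | block model | local maxima | label switching | determinant

Communities in a network are commonly found by maximizing a score, or modularity, over assignments of labels to vertices. Bickel and Chen (1) considered all scores that depend on the sizes of the groups and the numbers of edges between them, and gave conditions for the maximizer to be consistent under a block model; see also refs. 2 and 3. The Newman–Girvan modularity (4) can violate these conditions, while their likelihood modularity is, in their term, "fail-safe." They also remarked that the surface to be maximized is multimodal, and they dealt with this by label switching from several starting points.

The statistical problem is now well understood. Abbe and Sandon (5) found the threshold for exact recovery and attained it in polynomial time. It is also attained by variational likelihood iterations from a spectral starting point (6). Less is known about local search without such help. For two symmetric communities there are guarantees for the Metropolis algorithm (7), Louvain-type swaps (8), Glauber dynamics (9) and a continuous relaxation (10). A parallel algorithm that keeps the groups balanced handles several equal communities (11). In the other direction, Bhamidi et al. (12) showed that with three or more equal communities the Newman–Girvan modularity has decoy partitions, from which a natural Markov chain needs exponential time to approach the truth.

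Each of these results takes the score as given. The framework of ref. 1 lets us treat the score as the unknown and ask a question that does not seem to have been raised: *is multimodality a defect of the modularities in use, or is it the price of being fail-safe?*

We show that it is the price. With three or more communities, every smooth fail-safe modularity has false local maxima on an open set of models, and they hold label switching for an exponentially long time. We also show that a modularity without false maxima can give no credit for a partial solution. This suggests a determinant, and the determinant turns out to work for all nonsingular models.

Determinants have been used before to measure dependence. Kong's determinant mutual information (13) has been applied to noisy labels (14) and to clustering points in Euclidean space (15). The factorization we use, and the fact that permutations are the global maximizers of the absolute determinant among stochastic matrices, appear there. Our concern is with local maxima, and with graphs.

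We first define the limiting surface of a modularity and state the negative results. We then introduce the determinant modularity, analyze its computation, and close with a discussion and open problems. The longer proofs are in the *Appendix*.

## Block Models and Modularity Surfaces

Fix $K\ge2$. The true labels $\mathbf c=(c_1,\dots,c_n)$ are drawn independently from a distribution $\pi$ on $\{1,\dots,K\}$. Given $\mathbf c$, edges are independent, and the adjacency matrix satisfies $\mathbb P(A_{ij}=1)=\rho_nS_{c_ic_j}$ for $i\ne j$. The vector $\pi$ and the symmetric matrix $S$ are fixed and have positive entries. We put $W_{ak}=\pi_aS_{ak}\pi_k$ and normalize so that the entries of $W$ sum to one. The degree parameter is $\lambda_n=n\rho_n$, and we assume throughout that $\liminf\lambda_n/\log n>0$.

We call $\theta=(W,\pi)$ a $K$-block model. It is *identifiable* if $S$ has distinct columns. It is *nonsingular*, or *positive definite*, if $W$ is.

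For an assignment $\mathbf e\in\{1,\dots,K\}^n$, let $O_{kl}(\mathbf e)=\sum_{i,j}A_{ij}1(e_i=k,e_j=l)$ and $L=\sum_{i,j}A_{ij}$. Let $\mathbf f(\mathbf e)$ be the vector of group proportions. A modularity is a function
$$Q(\mathbf e)=F(T(\mathbf e)),\qquad T(\mathbf e)=\big(O(\mathbf e)/L,\ \mathbf f(\mathbf e)\big).$$
Here $F(M,t)$ is defined for probability vectors $t$ and symmetric nonnegative matrices $M$ of total mass one, with $M_{kl}=0$ when $t_kt_l=0$. We call $F$ *regular* if:

I. $F$ is unchanged when the labels are permuted.

II. $F$ is continuous on each set $\{M_{kl}\le Ct_kt_l\text{ for all }k,l\}$, and continuously differentiable where all entries of $M$ and $t$ are positive.

The Newman–Girvan modularity and the likelihood modularity, in its sparse or Poisson form, are both regular:
$$F_{NG}=\operatorname{tr}M-|M\mathbf 1|^2,\qquad F_{LM}=\sum_{k,l}M_{kl}\log\frac{M_{kl}}{t_kt_l}.$$

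Let $X_{ka}(\mathbf e)$ be the fraction of community $a$ that receives label $k$. Then $X(\mathbf e)$ lies in the set $\mathcal X$ of $K\times K$ stochastic matrices, by which we always mean nonnegative matrices whose columns sum to one. Correct assignments correspond to permutation matrices. Write $X\cdot\theta=(XWX^T,X\pi)$. With probability tending to one,
$$T(\mathbf e)=X(\mathbf e)\cdot\theta+o(1)\quad\text{uniformly in }\mathbf e.\tag{1}$$
We therefore call $G(X)=F(X\cdot\theta)$, $X\in\mathcal X$, the *surface* of $F$ at $\theta$.

- $F$ is *fail-safe* if, at every identifiable $\theta$, the global maxima of $G$ are exactly the permutation matrices. This is condition I of ref. 1, required of all models that satisfy condition II there.
- $F$ is *unimodal at $\theta$* if $G$ has no local maxima, strict or not, other than permutation matrices.

By *label switching for $Q$* we mean the following Markov chain. Pick a vertex $i$ uniformly, and give it label $k$ with probability proportional to $\exp\{nQ(\mathbf e^{ik})\}$, where $\mathbf e^{ik}$ is $\mathbf e$ with $e_i$ set to $k$. Replacing $Q$ by $\beta Q$ with $\beta$ large lowers the temperature.

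## Fail-Safe Modularities

When $K=2$ the two properties are compatible. The function $F=(\det M)^2+(M_{11}+M_{12}-t_1)^2$ has surface
$$G(X)=(\det X)^4(\det W)^2+(\det X)^2(W_{11}+W_{12}-\pi_1)^2 .$$
Unless $S$ is constant, this is a strictly increasing function of $|\det X|=|X_{11}-X_{12}|$. So $F$ is fail-safe, and unimodal at every identifiable model. No such function exists for larger $K$.

**Theorem 1.** *Let $K\ge3$ and let $F$ be regular and fail-safe. Let $X_0$ put communities $1,\dots,K-1$ into group 1 and divide community $K$ evenly among the other groups. There is a nonempty open set of positive definite models at each of which:*

*(a) $X_0$ is a local maximum of $G$.*

*(b) For every neighborhood of $X_0$ and every sufficiently large fixed $\beta$, there is $\gamma>0$ with the following property. Draw the initial labels independently, with $\mathbb P(e_i=k)=(X_0)_{kc_i}$. Then, with probability tending to one, label switching for $\beta Q$ keeps $X(\mathbf e)$ in that neighborhood for $e^{\gamma n}$ steps.*

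The false maximum merges several similar communities and spends the spare labels on a distant one. This pattern is familiar from the likelihood of Gaussian mixtures (16). Theorem 1 says that no choice of a regular fail-safe score removes it. The next result says what any score must give up in order to be unimodal.

**Theorem 2.** *Let $F$ be regular and unimodal at a dense set of models. Then, at every model, every $X$ with two equal columns has the value of a random guess:*
$$G(X)=G(\mathbf 1\mathbf 1^T/K).$$
*The same holds if both hypothesis and conclusion are restricted to positive definite models.*

For example, an assignment that merges two communities and classifies the other $K-2$ perfectly must score no better than noise. For $K\geq 3$ this rules out any regular modularity that rewards such an assignment at some model, whether or not it is fail-safe. Both $F_{NG}$ and $F_{LM}$ are of this kind.

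The proofs are given in the *Appendix*.

## The Determinant Modularity

Define
$$Q_{DET}(\mathbf e)=|\det(O(\mathbf e)/L)| .$$
To relate this to Newman–Girvan, let $U$ be a $K\times(K-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$, and put
$$B(M)=U^T(M-M\mathbf 1\mathbf 1^TM)U .$$
The matrix in parentheses annihilates $\mathbf 1$. In the basis $(\mathbf 1/\sqrt K,U)$, the matrix $B(M)$ is the Schur complement of the corner entry $1/K$ of $M$. Hence
$$Q_{NG}=\operatorname{tr}B(O/L),\qquad Q_{DET}=K^{-1}|\det B(O/L)| .\tag{2}$$
One modularity adds the eigenvalues of $B$ and the other multiplies them. For $K=2$ they agree up to sign and scale. The surface of $Q_{DET}$ is
$$G(X)=(\det X)^2\,|\det W|,\tag{3}$$
so its shape does not depend on the model.

**Theorem 3.** *Let $\theta$ be nonsingular.*

*(a) $Q_{DET}$ is unimodal at $\theta$.*

*(b) If $\lambda_n/\log n\to\infty$, then with probability tending to one the maximizer of $Q_{DET}$ is $\mathbf c$, up to a permutation of the labels.*

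*Proof of (a).* A singular $X$ is not a local maximum, because $\det((1-s)X+sI)$ is a nonzero polynomial in $s$.

Let $X$ be nonsingular and not a permutation matrix. Then some row $k$ has two positive entries $X_{ka}$ and $X_{ka'}$. Write $u_1,u_2,\dots$ for the coordinate vectors, and put
$$V_a=(u_k-Xu_a)u_a^T,\qquad y=X^{-1}u_k .$$
The matrix $X+sV_a+tV_{a'}$ lies in $\mathcal X$ for all small $s,t$ of either sign, and
$$\frac{\det(X+sV_a+tV_{a'})}{\det X}=\{1+s(y_a-1)\}\{1+t(y_{a'}-1)\}-st\,y_ay_{a'} .\tag{4}$$
At a local maximum the linear terms vanish, so $y_a=y_{a'}=1$. The ratio is then $1-st$, which exceeds one when $st<0$. ∎

Part (b) is proved in the *Appendix*. Neither part uses positivity of the entries of $S$.

Bickel and Chen had hoped that $Q_{NG}$ would be consistent whenever $W_{aa}>\sum_{k\ne a}W_{ak}$ for all $a$. They found this true for $K=2$ and false for $K=3$. Such a $W$ is diagonally dominant and hence nonsingular. So $Q_{DET}$ is consistent on their whole submodel, including their counterexample.

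## Computational Issues

Theorem 3(a) does not by itself give an algorithm. The surface has saddle points, near which the noise in $A$ can outweigh the slope, and it is very flat near a random guess. A positive temperature deals with the first difficulty. A small ridge with the right signature deals with the second.

Let $J_p$ be the diagonal matrix of order $K-1$ whose first $p$ diagonal entries are $1$ and whose others are $-1$. Carry out steps 1 and 2 for each $p=0,\dots,K-1$ and each integer $b$ with $K<b\le\log n$.

1. From a uniformly random assignment, run $\lceil n^2\log n\rceil$ steps of label switching for $b^{-1}\log|\det\{B(O/L)+b^{-3}J_p\}|$. Keep the visited assignment with the largest $Q_{DET}$.
2. From that assignment, run $\lceil n^2\log n\rceil$ steps of label switching for $b\log Q_{DET}$.
3. Let $\tilde{\mathbf c}$ be the assignment with the largest $Q_{DET}$ seen in any run. Starting there, repeatedly make the single switch that most increases $Q_{LM}$. Stop when no switch increases it, or after $n$ switches, and call the result $\hat{\mathbf c}$.

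If all $K$ weights in a step vanish, the label is left unchanged. The procedure uses only $A$ and $K$, and it examines $O(n^2\log^2n)$ single switches. Put
$$\mathcal I(\theta)=\min_{a\ne k}\ \max_{0\le s\le1}\ \sum_l\pi_l\big\{(1-s)S_{al}+sS_{kl}-S_{al}^{1-s}S_{kl}^{s}\big\}.$$

**Theorem 4.** *Let $\theta$ be nonsingular. The following hold with probability tending to one.*

*(a) Fix $\delta>0$ and $b>K$. From any start with $|\det X(\mathbf e)|\ge\delta$, label switching for $b\log Q_{DET}$ brings $X(\mathbf e)$ entrywise within $K/b$ of a permutation matrix in $O(n^2)$ steps.*

*(b) $\tilde{\mathbf c}$ misclassifies $o(n)$ vertices, up to a permutation of the labels.*

*(c) If $\liminf\lambda_n\mathcal I(\theta)/\log n>1$, then $\hat{\mathbf c}=\mathbf c$, up to a permutation of the labels.*

The constant in (c) is best possible. If $\lambda_n=\alpha\log n$ and $\alpha\,\mathcal I(\theta)<1$, no procedure recovers the communities exactly with probability tending to one (5).

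## Discussion

1. For $K\ge3$, a regular modularity can have the right global maximum at all identifiable models, or only the right local maxima at almost all of them. It cannot have both. The procedure above uses one of each kind: the determinant to find the right hill, and the likelihood to reach its top.
2. The threshold in Theorem 4(c) is attained by faster methods that also allow singular $S$ (5, 6). What is new here is that single-vertex moves from a random start suffice, with no symmetry, balance or assortativity.
3. The obstruction in ref. 12 concerns one modularity and holds across the symmetric assortative models. Ours concerns all regular fail-safe modularities, at models that depend on the modularity. We do not claim that a uniformly random start falls into the trap of Theorem 1.

## Open Problems

1. Theorems 1 and 2 use differentiability. We do not know whether a merely continuous modularity can be fail-safe and unimodal.
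2. We expect that the running time in Theorem 4 can be made nearly linear in $n$.
3. The nonparametric view of ref. 1 calls for $K\to\infty$. Theorem 3(a) holds for every $K$, but our constants in Theorem 4 are not uniform in $K$.

## Appendix

**Preliminaries.** We write $C$ and $\gamma$ for positive constants that do not depend on $n$ and may change from line to line. Let $\bar A_{ij}=\rho_nS_{c_ic_j}$. With probability tending to one,
$$|\mathbf f(\mathbf c)-\pi|\le n^{-1/4},\qquad\max_i\sum_jA_{ij}\le C\lambda_n,\qquad\|A-\bar A\|\le C\sqrt{\lambda_n}.\tag{5}$$
The first two bounds follow from Bernstein's inequality. The third follows from theorem 5.2 of ref. 17: for independent edges with probabilities at most $d/n$, where $d\ge\gamma\log n$, one has $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/n$.

We fix a graph satisfying Eq. 5. All error terms are uniform in this graph and in $\mathbf e$.

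Identify $\mathbf e$ with its $n\times K$ indicator matrix, so that $O=\mathbf e^TA\mathbf e$. For $n\times K$ matrices $\mathbf v,\mathbf v'$ with bounded entries, Eq. 5 gives $\mathbf v^T(A-\bar A)\mathbf v'=o(n\lambda_n)$. This yields $L\sim n\lambda_n$ and Eq. 1.

The vectors $x_i(\mathbf e)=(n/L)\sum_jA_{ij}u_{e_j}$ are bounded, and
$$T(\mathbf e^{ik})-T(\mathbf e^{il})=n^{-1}\big((u_k-u_l)x_i^T+x_i(u_k-u_l)^T,\ u_k-u_l\big).\tag{6}$$
Since $\|(A-\bar A)\mathbf e\|_F^2\le Cn\lambda_n$, we also have
$$n^{-1}\sum_i\big|x_i(\mathbf e)-X(\mathbf e)Wu_{c_i}/\pi_{c_i}\big|=o(1).\tag{7}$$

A single switch changes $X$ and $T$ by $O(1/n)$. Label switching for $Q$ is reversible with respect to $\mu\propto e^{nQ}$. Define
$$\operatorname{Ent}(X)=-\sum_{k,a}\pi_aX_{ka}\log X_{ka},\qquad\Phi=G+\operatorname{Ent}.$$

**Lemma 1.** *Let $\mathcal C\subset\mathcal X$ be compact, let $F$ be continuous near $\{X\cdot\theta:X\in\mathcal C\}$, and let $\phi>\max_{\mathcal C}\Phi$. Suppose that, outside a set of probability $o(1)$, the initial law satisfies $\nu(\mathbf e)\le e^{n(Q(\mathbf e)-\phi)}$. Then, with probability tending to one, $X(\mathbf e)$ avoids $\mathcal C$ for $e^{\gamma n}$ steps.*

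*Proof.* Discard the exceptional set. Since $e^{nQ}$ is invariant, the bound on $\nu$ persists at all times. There are polynomially many values of $X(\mathbf e)$, and each is taken by at most $e^{n\operatorname{Ent}(X)+o(n)}$ assignments. So the probability of being in $\mathcal C$ at a given time is at most $\exp\{n(\max_{\mathcal C}\Phi-\phi)+o(n)\}$. Sum over times. ∎

A fixed start $\mathbf e$ satisfies the hypothesis if $Q(\mathbf e)\ge\phi$. Independent labels drawn from the columns of a matrix $X_0$ satisfy it if $\Phi(X_0)>\phi$ and $F$ is continuous near $X_0\cdot\theta$. Indeed, with probability tending to one, $\nu(\mathbf e)=e^{-n\operatorname{Ent}(X_0)+o(n)}$ and $Q(\mathbf e)=G(X_0)+o(1)$.

**Models with Fewer Blocks.** We now use $X\cdot\theta$ also for rectangular stochastic $X$ and for models with $j\le K$ blocks. Let $\mathcal P$ be either the class of all models or the class of positive semidefinite models. In both cases $X\cdot\theta\in\mathcal P$ whenever $\theta\in\mathcal P$ and $X$ has no zero row.

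Under the hypothesis of Theorem 1 or Theorem 2, the identity maximizes $G$ for a dense set of $K$-block models in $\mathcal P$. By continuity,
$$F(X\cdot\theta)\le F(\theta)\quad\text{for all $K$-block }\theta\in\mathcal P\text{ and all }X\in\mathcal X.\tag{8}$$

A *splitting* is a $K\times j$ stochastic matrix $E$ with exactly one nonzero entry in each row. Let $E^-$ be the $j\times K$ zero-one matrix that merges the pieces again, so that $E^-E=I$. For a $j$-block $\theta\in\mathcal P$ and any $K\times j$ stochastic $X$, we have $X\cdot\theta=(XE^-)\cdot(E\cdot\theta)$. Thus Eq. 8 gives
$$F(X\cdot\theta)\le F(E\cdot\theta)=:F_j(\theta).\tag{9}$$
In particular $F_j$ does not depend on the splitting.

The constant $F_1$ is the value of every $X$ whose columns are all equal. Moreover $F(X\cdot\theta)\ge F_1$ always. For positive $X$ this follows from Eq. 8 applied to $X\cdot\theta$, and in general it follows by continuity.

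For $a\ne k$, let $Z_{ak}(s)=I+s(u_k-u_a)u_a^T$, which moves a fraction $s$ of block $a$ to block $k$. Put
$$\kappa_{ak}(\theta)=\frac{d}{ds}F_j(Z_{ak}(s)\cdot\theta)\Big|_{s=0}.$$

**Lemma 2.** *Let $2\le j<K$, and let $\theta\in\mathcal P$ be a $j$-block model with $\kappa_{1k}(\theta)<0$ for all $k\ne1$. Let $E$ split block 1, and let $E'$ split block 2, into $m=K-j+1$ equal parts. Then $X_0=E'E^-$ is a local maximum of the surface at every $\tilde\theta\in\mathcal P$ near $E\cdot\theta$.*

*If $j=2$ and also $\kappa_{21}(\theta)<0$, then $G(X)<G(X_0)$ for $X$ near $X_0$, unless $X$ vanishes wherever $X_0$ does.*

*Proof.* Number blocks and groups so that $X_0$ sends the parts $1,\dots,m$ of block 1 to group 1. We compute the derivative of $G$ at the model $E\cdot\theta$ and the point $X_0$, in the direction $(u_l-u_1)u_a^T$, where $a\le m$ and $l\ne1$. This direction changes $X_0E=E'$ at the rate $m^{-1}(u_l-u_1)u_1^T$.

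If group $l$ holds a block $k\ge3$, the derivative is $\kappa_{1k}/m$. For the $m$ groups that share block 2, the derivatives are equal by condition I, and their average is $\kappa_{12}/m$. So all these derivatives are negative. Since $E'\cdot\theta$ has positive entries, condition II shows that they remain negative for $(\tilde\theta,X)$ near $(E\cdot\theta,X_0)$.

Given $X$ near $X_0$, form $X^\flat$ by replacing its first $m$ columns by $u_1$. Then $X-X^\flat$ is a nonnegative combination of the directions above, so $G(X)\le G(X^\flat)$. Also $X^\flat=X'E^-$ for a stochastic matrix $X'$. By Eq. 9,
$$G(X^\flat)\le F_j(E^-\cdot\tilde\theta)=G(X_0).$$

Now let $j=2$ and $\kappa_{21}<0$. The direction $(u_1-X_0u_K)u_K^T$ has derivative $\kappa_{21}$ at $(E\cdot\theta,X_0)$. In forming $X^\flat$, also spread the entry $X_{1K}$ evenly over the rest of column $K$. The same argument gives $G(X)<G(X^\flat)\le G(X_0)$ unless $X=X^\flat$. ∎

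**Proof of Theorem 1.** Take a positive definite 2-block model $\theta$ with matrix $S$, and a positive $K\times2$ stochastic matrix $X$ with no two rows proportional. The model $X\cdot\theta$ has matrix $YSY^T$, where the rows of $Y$ are the compositions of the $K$ groups and are distinct. Since $YS$ has rank two, the columns of $YSY^T$ are distinct. As $F$ is fail-safe,
$$F_2(\theta)\ge F(X\cdot\theta)>F_1 .$$

Fix $0<\epsilon<F_2(\theta)-F_1$ and a splitting $E$. Maximize $F(EZ\cdot\theta)-\epsilon|\det Z|$ over $2\times2$ stochastic $Z$. A singular $Z$ has equal columns and gives the value $F_1$, which is less than the value at $Z=I$. So a maximizer $Z$ is nonsingular, and $\theta'=Z\cdot\theta$ is positive definite. Comparing $Z$ with $Z_{ak}(s)Z$, and using $\det Z_{ak}(s)=1-s$, we get
$$\kappa_{12}(\theta'),\ \kappa_{21}(\theta')\le-\epsilon|\det Z|<0 .$$
Apply Lemma 2 to $\theta'$. Every neighborhood of a positive semidefinite model contains an open set of positive definite ones, so (a) follows.

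For (b), let $\mathcal C=\{X\in\mathcal X:r\le|X-X_0|\le2r\}$ with $r$ small. Among matrices that vanish wherever $X_0$ does, $X_0$ is the unique maximizer of $\operatorname{Ent}$. By Lemma 2, $G<G(X_0)$ on the compact subset of $\mathcal C$ where $\operatorname{Ent}\ge\operatorname{Ent}(X_0)$. On the rest of $\mathcal C$ we have $G\le G(X_0)$ and smaller entropy.

Hence, for all large $\beta$, the maximum of $\beta G+\operatorname{Ent}$ on $\mathcal C$ is below its value at $X_0$. The chain moves in steps of size $O(1/n)$, so it cannot leave the ball of radius $2r$ without visiting $\mathcal C$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** We show by induction on $j<K$ that $F(X\cdot\theta)=F_1$ for every $j$-block $\theta\in\mathcal P$ and every $K\times j$ stochastic $X$. The case $j=1$ was noted above. For $j\ge2$ it suffices, by Eq. 9, to show that $F_j(\theta)\le F_1$.

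Fix $\epsilon>0$ and a splitting $E$. Maximize $F(EZ\cdot\theta)-\epsilon(Z\pi)_1$ over $j\times j$ stochastic $Z$. Suppose a maximizer has no zero row. Comparison with $Z_{1k}(s)Z$ gives
$$\kappa_{1k}(Z\cdot\theta)\le-\epsilon(Z\pi)_1<0\quad\text{for all }k\neq 1 .$$
Lemma 2 then produces an open set of models, positive definite in the restricted case, at which $F$ is not unimodal. This contradicts the hypothesis.

So the maximizer has a zero row, and $EZ\cdot\theta$ arises from a model with fewer than $j$ blocks. By induction $F(EZ\cdot\theta)=F_1$. Comparison with $Z=I$ gives $F_j(\theta)-\epsilon\le F_1$, and $\epsilon$ is arbitrary.

Finally, a matrix in $\mathcal X$ with two equal columns factors through the merging of those two blocks. The case $j=K-1$ therefore proves the theorem. ∎

**Escape from Saddle Points.** Call $X\in\mathcal X$ *stable* if its entries are positive and
$$\Phi'(X)[V]=0,\qquad\Phi''(X)[V,V]\le0$$
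for every matrix $V$ with zero column sums.

The next lemma is in the spirit of refs. 9 and 18, which analyze chains without waiting for them to mix. The commutator in its proof is a discrete form of the one behind Witten's Laplacian (19); compare the Bochner-type identities of ref. 20. Condition I is not needed.

**Lemma 3.** *Let $F$ be the restriction of a $C^3$ function on the ambient Euclidean space, and let $\mathcal C\subset\mathcal X$ be compact with no stable point. From any start, $X(\mathbf e)$ is outside $\mathcal C$ at some time in the first $Cn^2$ steps, with probability at least $1-e^{-n}$ for large $n$.*

*Proof.* Put $H=nQ$. Norms and expectations refer to $\mu$. Let $p_i(\cdot)$ be the conditional law of $e_i$ given the other labels, and let $\mathbb E_i$ be the corresponding conditional expectation. The transition operator is $n^{-1}\sum_i\mathbb E_i$, an average of orthogonal projections. It suffices to prove
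$$\mathcal E(g):=\sum_i\|g-\mathbb E_ig\|^2\ge\gamma\|g\|^2\tag{10}$$
for $g$ supported on $\{X(\mathbf e)\in\mathcal C\}$. For then the chain killed on leaving this set has operator norm at most $1-\gamma/n$. From $\mathbf e$ it survives $t$ steps with probability at most $\mu(\mathbf e)^{-1/2}(1-\gamma/n)^t$, and $\mu(\mathbf e)\ge e^{-Cn}$.

*Localization.* If $\varphi:\mathcal X\to[0,1]$ is Lipschitz, then
$$\|\varphi g-\mathbb E_i(\varphi g)\|\le\|\varphi g-(\mathbb E_i\varphi)(\mathbb E_ig)\|\le\|g-\mathbb E_ig\|+C\|g\|/n .$$
So $\mathcal E(\varphi g)\le2\mathcal E(g)+C\|g\|^2/n$. By a finite Lipschitz partition of unity, it is enough to prove Eq. 10 when $g$ is supported where $X(\mathbf e)$ lies in a small neighborhood of a given unstable point $X^*$.

Define $\Psi(X)\in\mathcal X$ by $\Psi_{ka}(X)\propto\exp\{\pi_a^{-1}\partial G/\partial X_{ka}\}$. The fixed points of $\Psi$ are exactly the positive critical points of $\Phi$. By Eqs. 1, 6 and 7,
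$$p_i(k)\ge\gamma,\qquad\sum_i|p_i(k)-\Psi_{kc_i}(X(\mathbf e))|=o(n).\tag{11}$$

*Case 1: $X^*_{ka}\ne\Psi_{ka}(X^*)$ for some $k,a$.* Put $z_i=1(e_i=k)-p_i(k)$. By Eq. 11, on the support of $g$ the sum $\sum_{i:c_i=a}z_i$ has constant sign and modulus at least $\gamma n$. Since $\mathbb E_iz_i=0$,
$$\gamma n\|g\|^2\le\sum_i\big|\mathbb E[(g^2-(\mathbb E_ig)^2)z_i]\big|\le2\|g\|\sqrt{n\mathcal E(g)} .$$
This gives Eq. 10.

*Case 2: $X^*=\Psi(X^*)$, and $\Phi''(X^*)[V,V]>0$ for some $V$ with zero column sums.* Put $v_i(k)=V_{kc_i}$ and define
$$D_ig(\mathbf e)=\sum_kv_i(k)g(\mathbf e^{ik}),\qquad s_i=\frac{v_i(e_i)}{p_i(e_i)},\qquad\chi_i=\mathbb E_is_i^2=\sum_k\frac{v_i(k)^2}{p_i(k)} .$$
Then $D_ig=\mathbb E_i(s_ig)$, and the adjoint is $D_i^*g=s_i\mathbb E_ig$. Since $\mathbb E_is_i=0$, we have $\|D_ig\|\le C\|g-\mathbb E_ig\|$. Therefore
$$Cn\,\mathcal E(g)\ge\Big\|\sum_iD_ig\Big\|^2-\Big\|\sum_iD_i^*g\Big\|^2=\sum_{i,j}\langle g,\Gamma_{ij}g\rangle,\tag{12}$$
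where $\Gamma_{ij}=D_i^*D_j-D_jD_i^*$. By Jensen's inequality, the term with $j=i$ is at least $-\mathbb E[\chi_ig^2]$.

For $i\ne j$ put $w_{ij}=A_{ij}/\lambda_n+1/n$. By Eq. 5, $\sum_jw_{ij}\le C$ and $\sum_{i,j}w_{ij}^2=o(n)$. First differences of $T$ are $O(1/n)$, and its mixed differences in $(e_i,e_j)$ are $O(A_{ij}/(n\lambda_n))$. Taylor's formula shows that all mixed differences of $H$ are $O(w_{ij})$, and that
$$D_iD_jH=nF'(T)[D_iD_jT]+nF''(T)[D_iT,D_jT]+O(w_{ij}/n).\tag{13}$$

Condition on all labels except $e_i$ and $e_j$, and let $q(k,l)$ be the law of this pair. Its entries are bounded below, and it is within $O(w_{ij})$ of a product law. The operator $\Gamma_{ij}$ acts on functions of the pair by a matrix that is Lipschitz in $q$. This matrix vanishes when $q$ is a product, because $D_i^*$ and $D_j$ then act on different coordinates. Hence $\|\Gamma_{ij}\|_q=O(w_{ij})$.

Let $r_{kl}=\log[q(k,l)/\{q(k,\cdot)q(\cdot,l)\}]$, which is $O(w_{ij})$. Since $v_i$ and $v_j$ sum to zero,
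$$\langle1,\Gamma_{ij}1\rangle_q=-\mathbb E_q[s_is_j]=-\sum_{k,l}v_i(k)v_j(l)e^{-r_{kl}}=D_iD_jH+O(w_{ij}^2).$$
Splitting $g$ into $\mathbb E_qg$ and the remainder now gives
$$\langle g,\Gamma_{ij}g\rangle_q=\{D_iD_jH+O(w_{ij}^2)\}\|g\|_q^2+O(w_{ij})\|g\|_q\|g-\mathbb E_qg\|_q .$$
Because $q$ is bounded below, $\|g-\mathbb E_qg\|_q\le C(\|g-\mathbb E_ig\|_q+\|g-\mathbb E_jg\|_q)$. Take expectations, sum over $i\ne j$, and use the Cauchy–Schwarz inequality. Eq. 12 becomes
$$Cn\,\mathcal E(g)+C\|g\|\sqrt{n\mathcal E(g)}\ge\mathbb E\Big[g^2\Big(\sum_{i\ne j}D_iD_jH-\sum_i\chi_i\Big)\Big]-o(n)\|g\|^2 .\tag{14}$$

It remains to evaluate the sums. Let $\mathbf v$ be the $n\times K$ matrix with rows $v_i$, and write $X=X(\mathbf e)$. By Eq. 5,
$$\sum_iD_iT=\Big(\frac{\mathbf v^TA\mathbf e+\mathbf e^TA\mathbf v}{L},\frac{\mathbf v^T\mathbf 1}{n}\Big)=(VWX^T+XWV^T,\ V\pi)+o(1),$$
$$\sum_{i\ne j}D_iD_jT=(2\mathbf v^TA\mathbf v/L,\ 0)=(2VWV^T,\ 0)+o(1).$$
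The main terms are the first and second derivatives of $X\cdot\theta$ in the direction $V$. Also $n\sum_iF''(T)[D_iT,D_iT]=O(1)$. So Eq. 13 sums to $nG''(X)[V,V]+o(n)$.

By Eq. 11, $\sum_i\chi_i=n\sum_{k,a}\pi_aV_{ka}^2/\Psi_{ka}(X)+o(n)$. At $X=X^*$, the difference of the two main terms is $n\Phi''(X^*)[V,V]$, which is positive. By continuity, the right side of Eq. 14 is at least $\gamma n\|g\|^2$ if the neighborhood is small. This gives Eq. 10. ∎

**Proof of Theorem 4(a).** Write $\Delta(X)=(\det X)^2|\det W|$. At the start, $b\log Q_{DET}$ exceeds a constant $\phi$. Choose $\tau>0$ with $b\log(2\tau)+\log K<\phi$.

In the objective, replace $\log|x|$ by a smooth function that agrees with it for $|x|\ge\tau$ and is at most $\log\tau$ elsewhere. By Lemma 1, the modified chain avoids $\{\Delta\le2\tau\}$ for an exponentially long time. By Eq. 1, it coincides with the original chain during that time.

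Suppose that $X$ is stable, $\Delta(X)\ge2\tau$, and some row $k$ has two entries $X_{ka},X_{ka'}\ge1/b$. Near $X$ the surface is $2b\log|\det X|$ plus a constant. In the notation of Eq. 4, the equation $\Phi'(X)[V_a]=0$ reads
$$2b(y_a-1)=\pi_a\Big(\log X_{ka}-\sum_lX_{la}\log X_{la}\Big).$$
Thus $|y_a-1|\le(\log b)/(2b)\le1/4$, and likewise for $a'$. For $V=V_a-V_{a'}$, Eq. 4 gives
$$G''(X)[V,V]=2b\{2y_ay_{a'}-(y_a-1)^2-(y_{a'}-1)^2\}\ge2b,$$
whereas
$$-\operatorname{Ent}''(X)[V,V]=\pi_a(1/X_{ka}-1)+\pi_{a'}(1/X_{ka'}-1)\le b .$$
This contradicts stability.

By Lemma 3, within $Cn^2$ steps the chain reaches a matrix in which each row has at most one entry $\ge1/b$. Each column has such an entry, because $b>K$. These entries therefore form a permutation pattern, and all other entries are below $1/b$. ∎

**Proof of Theorem 4(b).** Let $\Omega=B(W)$, which is nonsingular by the identity behind Eq. 2. Let $\sigma$ be the smallest modulus of its eigenvalues. Consider the run in which $p$ is the number of positive eigenvalues of $\Omega$ and $b$ is large and fixed.

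Since $W-W\mathbf 1\mathbf 1^TW=U\Omega U^T$, the surface in step 1 is $G=b^{-1}\log|\det N|$, where
$$N=Y\Omega Y^T+b^{-3}J_p,\qquad Y=U^TXU,\qquad\det Y=\det X .$$
The chain starts near $X_c=\mathbf 1\mathbf 1^T/K$, where $Y=0$.

*Confinement.* Smooth the logarithm as before, with $2\tau<b^{-3(K-1)}/e$. By Lemma 1, the chain stays where $\Phi>\Phi(X_c)-1/b$. There $|\det N|>2\tau$, so the smoothing has no effect. Since $X$ moves in steps of size $O(1/n)$, the signature of $N$ cannot change. Thus the chain stays in the compact set
$$\mathcal K=\{X:\ \Phi(X)\ge\Phi(X_c)-1/b,\ \ N\text{ has exactly $p$ positive eigenvalues}\}.$$

*Stable points of $\mathcal K$.* In this part, $C$ and $\gamma$ do not depend on $b$. Since $|\det N|\le C$, on $\mathcal K$ we have $\operatorname{Ent}(X)\ge\log K-C(\log b)/b$. For large $b$, all entries of $X$ are therefore at least $1/(2K)$.

Put $\Lambda=N^{-1}Y\Omega$. The direction $V=UZU^T$ changes $Y$ at the rate $Z$. Along it, $\dot N=Z\Lambda^TN+N\Lambda Z^T$ and $\ddot N=2Z\Omega Z^T$. Hence
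$$bG'[V]=2\operatorname{tr}(\Lambda Z^T),$$
$$bG''[V,V]=2\operatorname{tr}\{N^{-1}Z(\Omega-\Lambda^TN\Lambda)Z^T\}-2\operatorname{tr}\{(\Lambda Z^T)^2\}.\tag{15}$$

Let $X\in\mathcal K$ be stable. The gradient of $\operatorname{Ent}$ is bounded on $\mathcal K$, so the first-order condition gives $\|\Lambda\|\le Cb$. Let $\zeta$ be an eigenvalue of $N$ of smallest modulus, with unit eigenvector $h$.

The matrices $N$ and $\Omega$ have the same number, say $m$, of eigenvalues with the sign of $\zeta$. In the corresponding $m$-dimensional spectral subspace of $\Omega$, choose a unit vector $z$ such that $\Lambda z$ is orthogonal to the other $m-1$ eigenvectors of $N$ with that sign. Then
$$z^T\Omega z/\zeta\ge\sigma/|\zeta|,\qquad z^T\Lambda^TN\Lambda z/\zeta\le\|\Lambda\|^2 .$$
With $Z=hz^T$, Eq. 15 gives $bG''[V,V]\ge2\sigma/|\zeta|-4\|\Lambda\|^2$. Stability requires $G''[V,V]\le-\operatorname{Ent}''[V,V]\le2K$. It follows that $|\zeta|\ge\gamma b^{-2}$.

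The ridge has norm $b^{-3}$. So for large $b$, every eigenvalue of $Y\Omega Y^T$ has modulus at least $\gamma b^{-2}/2$. Thus there is $\delta=\delta(b)>0$ such that every stable point of $\mathcal K$ has $|\det X|>2\delta$.

*Conclusion.* Apply Lemma 3 to $\mathcal K\cap\{|\det X|\le2\delta\}$. It shows that step 1 visits an assignment with $|\det X|>2\delta$. By Eqs. 1 and 3, the assignment it keeps has $|\det X|\ge\delta$. By part (a), step 2 then comes within $K/b$ of a permutation matrix.

This holds for every large fixed $b$, so $|\det X(\tilde{\mathbf c})|\to1$ in probability. By Theorem 3(a) and compactness, the distance from $X(\tilde{\mathbf c})$ to the permutation matrices tends to zero. ∎

**The Last Few Errors.** This step is a local refinement argument of the usual kind (1, 5). For $F$ of class $C^2$ near $\theta$, put
$$m_{ak}(x)=F'(\theta)\big[\big((u_a-u_k)x^T+x(u_a-u_k)^T,\ u_a-u_k\big)\big].$$
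Write $|\mathbf e-\mathbf c|$ for the number of wrong labels.

**Lemma 4.** *Suppose that, for a constant $\eta>0$, $m_{c_ik}(x_i(\mathbf c))\ge\eta$ for all $i$ and all $k\ne c_i$. Then there is $\epsilon>0$ such that, for large $n$, every $\mathbf e$ with $0<|\mathbf e-\mathbf c|\le\epsilon n$ has a wrong label whose correction raises $Q$ by at least $\eta/(2n)$. Consequently, for such $\mathbf e$,*
$$Q(\mathbf e)\le Q(\mathbf c)-\eta|\mathbf e-\mathbf c|/(2n).\tag{16}$$

*Proof.* Let $R$ be the set of misclassified vertices. By Eq. 5,
$$\sum_{i,j\in R}A_{ij}\le C|R|(\epsilon\lambda_n+\sqrt{\lambda_n}).$$
So some $i\in R$ has $|x_i(\mathbf e)-x_i(\mathbf c)|\le C\epsilon+o(1)$. By Eqs. 1 and 6, correcting its label raises $nQ$ by at least $\eta-C\epsilon-o(1)$. Take $\epsilon$ small, and repeat the correction to obtain Eq. 16. ∎

**Proof of Theorem 3(b).** For $F=\log|\det M|$ we have $m_{ak}(x)=2(u_a-u_k)^TW^{-1}x$. If $\lambda_n/\log n\to\infty$, Bernstein's inequality gives $x_i(\mathbf c)=Wu_{c_i}/\pi_{c_i}+o(1)$ uniformly in $i$, with probability tending to one. Then $m_{c_ik}(x_i(\mathbf c))=2/\pi_{c_i}+o(1)$, and Lemma 4 applies.

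By Eqs. 1 and 3 and part (a), any maximizer of $Q_{DET}$ has $o(n)$ errors after relabeling. By Eq. 16 it has none. ∎

**Proof of Theorem 4(c).** For $F_{LM}$,
$$m_{ak}(x)=2\sum_l\{x_l\log(S_{al}/S_{kl})-\pi_l(S_{al}-S_{kl})\}.$$
Condition only on $\mathbf c$, and let $c_i=a$. The numbers $\xi_l$ of neighbors of $i$ in the communities $l$ are independent binomials with means $\lambda_n\pi_lS_{al}(1+o(1))$. They satisfy $\mathbb Ee^{t\xi_l}\le\exp\{(e^t-1)\mathbb E\xi_l\}$. Hence, for $0\le s\le1$,
$$\mathbb E\,e^{-s\lambda_nm_{ak}(\xi/\lambda_n)/2}\le\exp\Big[-\lambda_n\sum_l\pi_l\big\{(1-s)S_{al}+sS_{kl}-S_{al}^{1-s}S_{kl}^s\big\}+o(\lambda_n)\Big].$$
Markov's inequality, with the best $s$, gives
$$\mathbb P\{m_{ak}(\xi/\lambda_n)\le2\eta\}\le\exp\{-\lambda_n(\mathcal I(\theta)-\eta-o(1))\},$$
which is $o(1/n)$ for small $\eta$. On the event of Eq. 5, $x_i(\mathbf c)=\xi/\lambda_n+o(1)$. A union bound shows that the hypothesis of Lemma 4 holds with probability tending to one.

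By part (b), after relabeling, step 3 starts with $o(n)$ errors and with $Q_{LM}\ge Q_{LM}(\mathbf c)-o(1)$. Since $Q_{LM}$ only increases, Eq. 16 prevents the number of errors from reaching $\lfloor\epsilon n\rfloor$. Each switch made before reaching $\mathbf c$ gains at least $\eta/(2n)$, so $\mathbf c$ is reached after $o(n)$ switches. By Eq. 16 the ascent stops there. ∎

## References

1. Bickel PJ, Chen A (2009) A nonparametric view of network models and Newman–Girvan and other modularities. *Proc Natl Acad Sci USA* 106:21068–21073.
2. Zhao Y, Levina E, Zhu J (2012) Consistency of community detection in networks under degree-corrected stochastic block models. *Ann Stat* 40:2266–2292.
3. Bickel PJ, Chen A, Zhao Y, Levina E, Zhu J (2015) Correction to the proof of consistency of community detection. *Ann Stat* 43:462–466.
4. Newman MEJ, Girvan M (2004) Finding and evaluating community structure in networks. *Phys Rev E* 69:026113.
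5. Abbe E, Sandon C (2015) Community detection in general stochastic block models: Fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
6. Liu B, Wang J, Yue M-C (2026) Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
7. Jerrum M, Sorkin GB (1998) The Metropolis algorithm for graph bisection. *Discrete Appl Math* 82:155–175.
8. Cohen-Addad V, Kosowski A, Mallmann-Trenn F, Saulpic D (2020) On the power of Louvain in the stochastic block model. *Adv Neural Inf Process Syst* 33:4055–4066.
9. Liu K, Mohanty S, Raghavendra P, Rajaraman A, Wu DX (2024) Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
10. McRae AD, Abdalla P, Bandeira AS, Boumal N (2024) Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407.
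11. Cohen-Addad V, Mallmann-Trenn F, Saulpic D (2022) A massively parallel modularity-maximizing algorithm with provable guarantees. *Proc ACM Symposium on Principles of Distributed Computing*, pp 356–365.
12. Bhamidi S, Gamarnik D, van der Hofstad R, Litvak N, Prałat P, Skerman F, Tousinejad Y (2026) The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911.
13. Kong Y (2020) Dominantly truthful multi-task peer prediction with a constant number of tasks. *Proc ACM-SIAM Symposium on Discrete Algorithms*.
14. Xu Y, Cao P, Kong Y, Wang Y (2019) $L_{DMI}$: A novel information-theoretic loss function for training deep nets robust to label noise. *Adv Neural Inf Process Syst* 32.
15. Kong Y (2021) Information elicitation meets clustering. arXiv:2110.00952.
16. Jin C, Zhang Y, Balakrishnan S, Wainwright MJ, Jordan MI (2016) Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Adv Neural Inf Process Syst* 29.
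17. Lei J, Rinaldo A (2015) Consistency of spectral clustering in stochastic block models. *Ann Stat* 43:215–237.
18. Zhang Y, Liang P, Charikar M (2017) A hitting time analysis of stochastic gradient Langevin dynamics. *Proc Conference on Learning Theory*.
19. Witten E (1982) Supersymmetry and Morse theory. *J Differential Geom* 17:661–692.
20. Boudou A-S, Caputo P, Dai Pra P, Posta G (2006) Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J Funct Anal* 232:222–258.
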